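# Penalties on Cuts versus Penalties on Pairs in Prize-Collecting Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nagarajan, Sharma, and Williamson consider two kinds of penalty for missing connectivity. One is charged to pairs of vertices. The other, in their PCF-ℤ problem, is a submodular function of families of violated cuts. In this paper, we ask whether the second kind can be approximated by a monotone submodular function of the connectivity deficits of the pairs. We show that the loss can be polynomial. For every maximum requirement $K$ and all large $n$, there is a PCF-ℤ penalty on $n$ vertices that no such function approximates within $n^{1/4-o(1)}$. We also show that descriptions of $2^{n^{o(1)}}$ bits, in any format, lose a factor $n^{1/2-o(1)}$ on some PCF-ℤ penalty; earlier work gives the exponent $1/3$. In the other direction, we prove that every PCF-ℤ penalty is within $O(n^{3/5}\log^4 n)$ of a submodular pair penalty specified by $\mathrm{poly}(n,K)$ numbers. This last result is an existence statement.

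## 1 Introduction

A prize-collecting network design problem asks for a network that minimizes the cost of its edges plus a penalty for the connectivity it fails to provide. Much of the work in this area has gone into allowing richer penalties. Hajiaghayi and Jain [7] charge a fixed amount for each disconnected pair. Hayrapetyan, Swamy, and Tardos [9] charge a monotone submodular function of the vertices that are cut off from a root. Hajiaghayi, Khandekar, Kortsarz, and Nutov [8] allow general connectivity requirements, and give a constant-factor approximation when the penalty is a monotone submodular function of the set of unsatisfied pairs.

A second line of work attaches the penalty to cuts. In the prize-collecting forest problem (PCF) of Sharma, Swamy, and Williamson [14], the penalty is a submodular function of the family of violated vertex sets. They give a 2.54-approximation algorithm, which Ahmadi et al. [1] improve to a factor of 2. Nagarajan, Sharma, and Williamson [13] extend the model to requirements up to $K$, call it PCF-ℤ, and give an $O(\log K)$-approximation algorithm.

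The two kinds of penalty appear side by side in [13], and it is not obvious that they differ. The one example of PCF-ℤ given there is a sum of convex losses of pairs. Moreover, as we recall below, every PCF-ℤ penalty is determined by the edge-connectivities of the pairs. This suggests the following question. *Is every PCF-ℤ penalty, up to a small factor, a monotone submodular function of the deficits of the pairs?* If it were, the doubly exponential domain of the cut model would be unnecessary, and approximation results for pairs would transfer by substitution. We know of no earlier work on this question.

We first show that the answer is no. For every $K$, some PCF-ℤ penalty on $n$ vertices is a factor $n^{1/4-o(1)}$ away from every monotone submodular pair penalty, however that penalty is represented (Theorem 1). For $K=1$, it follows that optimizing any such substitute can return a network that is $n^{1/8-o(1)}$ times more expensive than the optimum. Submodularity of the substitute is what causes the loss: for $K=1$, a maximum of linear pair penalties always comes within $O(\log n)$, and this is tight.

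We then ask whether cut penalties have short approximate descriptions, or *sketches*, of any other kind. Balcan and Harvey [3] show that polynomial-size sketches of monotone submodular functions on $n$ elements must lose $\tilde\Omega(n^{1/3})$. This bound carries over to PCF through the rooted penalties of [9]. Badanidiyuru et al. [2] obtain the exponent $1/2$, but for functions that are not submodular. We obtain the lower bound $n^{1/2-o(1)}$ for PCF-ℤ penalties, even for sketches of $2^{n^{o(1)}}$ bits (Theorem 2). The proof uses the structure of partitions, and gives no new bound for ordinary set functions on $n$ elements.

Finally, we give an upper bound. Goemans et al. [6] and Badanidiyuru et al. [2] sketch monotone submodular and subadditive functions on $m$ elements within $\tilde O(\sqrt m)$. With $m=\binom n2$, this gives a factor $\tilde O(n)$. We show that a factor $O(n^{3/5}\log^4 n)$ is always achievable, by a function that is both succinct and a submodular pair penalty (Theorem 3). Thus the worst-case loss is $n^{\Theta(1)}$, and sublinear, for both questions. We do not determine the two exponents.

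Several of our tools come from earlier work. The way we lower the penalty of selected partitions adapts the matroid construction of Balcan and Harvey [3], whose counting argument we also use for Theorem 2. The new ingredient is a local penalty, built from the independent families of Kleitman and Spencer [11], under which up to $k$ cuts can cross a block of vertices without any interaction. The two greedy steps in Theorem 3 are in the spirit of the sketches of [2] and the witness sets of Kushilevitz et al. [12]. Devanur et al. [4] study the general question of approximating one class of submodular functions by another.

Section 2 defines the two models and reduces the comparison to functions on partitions. Section 3 gives our construction of penalty functions, and Section 4 uses it for both lower bounds. Section 5 proves the upper bound, and Section 6 lists open problems.

## 2 The two kinds of penalty

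### 2.1 The problem definition

Let $V$ be a set of $n\ge 2$ vertices. Logarithms are in base 2. A *network* $F$ is a multiset of edges on $V$, and $\delta_F(S)$ is the multiset of its edges with exactly one end in $S$. Let $\lambda_F(u,v)$ be the maximum number of edge-disjoint $u$-$v$ paths in $F$. The *deficit* of the pair is $d_F(uv)=\max\{K-\lambda_F(u,v),0\}$.

A *cut penalty* is a monotone submodular function $\pi:2^{2^V}\to\mathbb R_{\ge0}$ with $\pi(\emptyset)=\pi(\{\emptyset\})=0$ such that, for all $S,T\subseteq V$,

$$\pi(\{S,T,S\cup T\})=\pi(\{S,T\}),\qquad \pi(\{S,V\setminus S\})=\pi(\{S\}).$$

These are the conditions of [14] when every nontrivial cut has a requirement; see also [1].

A *PCF-ℤ penalty* is given by cut penalties $\pi_1\ge\dots\ge\pi_K$ that are cross-submodular: for $i<j$,

$$\pi_i(\mathcal S)+\pi_j(\mathcal T)\ge\pi_i(\mathcal S\cap\mathcal T)+\pi_j(\mathcal S\cup\mathcal T).$$

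As in the analysis of [13], every cut has requirement $K$. The network $F$ then pays

$$\Pi(F)=\sum_{r=1}^K\pi_r\bigl(\{S:|\delta_F(S)|<r\}\bigr).$$

The choice $\pi_1=\dots=\pi_K$ is always allowed.

A *pair penalty* is a monotone function $H:\{0,\dots,K\}^{\binom V2}\to\mathbb R_{\ge0}$ with $H(0)=0$ and

$$H(d)+H(d')\ge H(\max\{d,d'\})+H(\min\{d,d'\}),$$

where the maximum and minimum are coordinatewise. The network $F$ pays $H(d_F)$. This class contains the linear and convex losses of [13] and the submodular all-or-nothing penalties of [8]. For $K=1$, it consists of the monotone submodular functions $h$ on sets of pairs with $h(\emptyset)=0$; we call these *0-1 pair penalties*.

We say that $H$ approximates $\Pi$ with *distortion* $\alpha$ if $\Pi(F)\le H(d_F)\le\alpha\,\Pi(F)$ for every network $F$.

### 2.2 Properties of the penalty functions

For partitions $P,Q$ of $V$, write $P\le Q$ if $Q$ refines $P$. Let $P\vee Q$ be the coarsest common refinement and $P\wedge Q$ the finest common coarsening. Let $\delta(P)$ be the set of pairs separated by $P$. We identify a set $S$ with the partition $\{S,V\setminus S\}$, and write $P(\mathcal S)$ for the join of the members of a family $\mathcal S$.

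A *partition penalty* is a monotone function $g$ on partitions with $g(\{V\})=0$ and

$$g(P)+g(Q)\ge g(P\vee Q)+g(P\wedge Q).$$

In particular, $g(P\vee Q)\le g(P)+g(Q)$.

**Lemma 1.** *The cut penalties are exactly the functions $\pi(\mathcal S)=g(P(\mathcal S))$, where $g$ is a partition penalty.*

*Proof.* Given $g$, submodularity of $\pi$ follows from $P(\mathcal S\cup\mathcal T)=P(\mathcal S)\vee P(\mathcal T)$ and $P(\mathcal S\cap\mathcal T)\le P(\mathcal S)\wedge P(\mathcal T)$. The other conditions are immediate.

Conversely, let $\pi$ be a cut penalty. As observed in [1], adding to $\mathcal S$ the union of two members, or the complement of one, does not change $\pi(\mathcal S)$: by submodularity, its marginal cost is at most its marginal cost over those members alone, which is zero. Hence $\pi(\mathcal S)=\pi(\mathcal A(P(\mathcal S)))$, where $\mathcal A(P)$ is the family of all unions of parts of $P$. Put $g(P)=\pi(\mathcal A(P))$. This is a partition penalty because $\mathcal A(P)\cap\mathcal A(Q)=\mathcal A(P\wedge Q)$ and $P(\mathcal A(P)\cup\mathcal A(Q))=P\vee Q$. ∎

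We say that a 0-1 pair penalty $h$ approximates $g$ with distortion $\alpha$ if $g(P)\le h(\delta(P))\le\alpha\, g(P)$ for all $P$. Let $g_r$ be the partition penalty corresponding to $\pi_r$.

**Lemma 2.** *(a) If every $g_r$ is approximated with distortion $\alpha$ by a 0-1 pair penalty, then $\Pi$ is approximated with distortion $\alpha$ by a pair penalty. (b) If $g_1=\dots=g_K=g$, the converse holds.*

*Proof.* By Menger's theorem, the partition $P(\{S:|\delta_F(S)|<r\})$ separates exactly the pairs with $d_F(uv)\ge K-r+1$. For (a), let $h_r$ approximate $g_r$, and take

$$H(d)=\sum_r h_r(\{e:d(e)\ge K-r+1\}).$$

Taking threshold sets turns maxima and minima into unions and intersections, so $H$ is a pair penalty.

For (b), let $F_P$ consist of $K$ copies of a spanning tree on each part of $P$. Then $\Pi(F_P)=Kg(P)$ and $d_{F_P}=K\mathbf 1_{\delta(P)}$. Take $h(D)=H(K\mathbf 1_D)/K$. ∎

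Up to logarithmic factors, it is enough to compare the two functions on single cuts.

**Lemma 3.** *Let $p=\lceil\log n\rceil$. If $g(S)\le\alpha_1h(\delta(S))$ and $h(\delta(S))\le\alpha_2g(S)$ for all $S\subseteq V$, then $\alpha_1p\,h$ approximates $g$ with distortion $\alpha_1\alpha_2p^2$.*

*Proof.* Numbering the parts of $P$ in binary gives $P=S_1\vee\dots\vee S_p$. Thus $g(P)\le\sum_j g(S_j)\le\alpha_1p\,h(\delta(P))$. Likewise, $h(\delta(P))\le\sum_j h(\delta(S_j))\le\alpha_2p\,g(P)$. ∎

**A concrete penalty.** Let $g(P)$ be the entropy of the part containing a uniformly random vertex. This is a partition penalty, because the mutual information of $P$ and $Q$ is at least the entropy of $P\wedge Q$. A network that pays this penalty gains a benefit proportional to $\sum_C|C|\log|C|$ from its components $C$. The entropy already shows that the following bound is tight.

**Proposition 1.** *Every partition penalty is approximated within $4\ln n$ by a maximum of nonnegative linear functions of $\delta(P)$. For the entropy, no factor below $\frac12\log n$ is possible.*

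*Proof.* The upper bound is the standard covering argument for subadditive functions [5]. Fix $P$, and maximize $\omega(\delta(P))$ over weights $\omega\ge0$ that satisfy $\omega(\delta(Q))\le g(Q)$ for all $Q$. The dual program minimizes $\sum_Q y_Qg(Q)$ over fractional covers $y$ of $\delta(P)$ by the sets $\delta(Q)$.

Take an optimal $y$, and sample each $Q$ independently with probability $\min\{1,2y_Q\ln n\}$. A pair of $\delta(P)$ is left uncovered with probability at most $n^{-2}$. So with probability at least $1/2$, the join of the sample refines $P$. Hence $g(P)/2\le2\ln n\sum_Qy_Qg(Q)$. Now take the maximum of the optimal weight functions over all $P$, and scale it by $4\ln n$.

For the entropy, suppose the factor $\alpha$ is achieved. One of the linear functions has total weight at least $\log n$, the entropy of the partition into singletons. It gives weight at most $\alpha$ to every cut. A uniformly random cut carries half of the total weight in expectation, so $\log n\le2\alpha$. ∎

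## 3 A construction of partition penalties

### 3.1 Idea of the construction

We always have $\delta(P\vee Q)=\delta(P)\cup\delta(Q)$. However, $\delta(P\wedge Q)$ can be much smaller than $\delta(P)\cap\delta(Q)$. Two crossing cuts separate many common pairs, yet their meet is trivial. A pair penalty must be submodular on these common pairs, while a partition penalty can ignore them.

We build small blocks of vertices in which paying for fewer than $k$ cuts gives no discount on another one. We then make some partitions cheap, each of which crosses many blocks. Under the partition penalty, the cheap partitions interact only in blocks that are crossed many times. Under a pair penalty, they interact as soon as two of them meet. The effect resembles the difference between two queries and many queries in the bounds of Katz and Trevisan [10] for locally decodable codes.

### 3.2 The penalty of a block

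Let $(A_i)$ be an indexed family of two-part partitions of a set $B$, and write $A_J=\bigvee_{i\in J}A_i$. The family is *$2k$-independent* if $A_J$ has $2^{|J|}$ parts whenever $|J|\le2k$. For a partition $P$ of $B$, define

$$\rho(P)=\min\bigl(\{k\}\cup\{|J|:P\le A_J\}\bigr).$$

**Lemma 4.** *For a $2k$-independent family, $\rho$ is a partition penalty on $B$ and $\rho(A_J)=\min\{k,|J|\}$. If $P$ has at least $2^k$ parts, then $\rho(P)=k$.*

*Proof.* Clearly $\rho$ is monotone and $\rho(\{B\})=0$. If $\rho(P)=k$ or $\rho(Q)=k$, the submodular inequality for $P,Q$ follows from monotonicity.

Otherwise, choose smallest sets $J,J'$ with $P\le A_J$ and $Q\le A_{J'}$. Then $P\vee Q\le A_{J\cup J'}$. Label each point of $B$ by its sides in the partitions indexed by $J\cup J'$. Every label in $\{0,1\}^{J\cup J'}$ occurs. Membership in a part of $P\wedge Q$ depends only on the coordinates in $J$, and also only on those in $J'$. It therefore depends only on those in $J\cap J'$, so $P\wedge Q\le A_{J\cap J'}$. Submodularity follows from $|J\cup J'|+|J\cap J'|=|J|+|J'|$.

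If $A_J\le A_{J'}$ and $|J'|<k$, independence forces $J\subseteq J'$. This gives the formula for $\rho(A_J)$. The last assertion holds because $A_J$ has fewer than $2^k$ parts when $|J|<k$. ∎

### 3.3 Combining the blocks

Let $I$ be a set of *labels* and $X$ a set of *sites*. Each site $x$ has a set of labels $\Gamma(x)\subseteq I$, a block $B_x\subseteq V$, and a $2k$-independent family $(A_{x,i})_{i\in\Gamma(x)}$ on $B_x$ with penalty $\rho_x$. The blocks are disjoint and need not cover $V$. Define

$$g_0(P)=\sum_{x\in X}\rho_x(P|_{B_x}).$$

Restriction to a block is monotone and preserves joins, so $g_0$ is a partition penalty.

For a label $i$, let $P_i$ be the following partition. For each site $x$ with $i\in\Gamma(x)$, the two sides of $A_{x,i}$ are parts of $P_i$. All remaining vertices form one more part. Put $P_J=\bigvee_{i\in J}P_i$. Let $\deg(i)$ be the number of sites having label $i$, and define the *excess* of $J\subseteq I$ by

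$$\operatorname{exc}(J)=\sum_{x\in X}\max\{|\Gamma(x)\cap J|-k,\,0\}.$$

Lemma 4 gives $g_0(P_J)=\sum_{i\in J}\deg(i)-\operatorname{exc}(J)$.

Suppose that $b$ and $R$ are positive integers such that

$$\operatorname{exc}(J)\le(b-1)|J|\qquad\text{whenever }|J|\le3R.\tag{1}$$

For $I'\subseteq I$, define

$$\Phi(P,J)=g_0(P\vee P_J)+\sum_{i\in J}(b-\deg(i)),\qquad 
g_{I'}(P)=\min\Bigl\{R,\ \min_{J\subseteq I',\,|J|\le2R}\Phi(P,J)\Bigr\}.$$

By (1), every $J$ in this minimum satisfies

$$\Phi(P,J)\ \ge\ g_0(P\vee P_J)-g_0(P_J)+|J|\ \ge\ |J|.\tag{2}$$

**Lemma 5.** *The function $g_{I'}$ is a partition penalty with values in $\{0,\dots,R\}$. For $i\in I'$ we have $g_{I'}(P_i)\le b$. For $i\notin I'$ we have $g_{I'}(P_i)\ge\min\{R,\deg(i)-b+1\}$.*

*Proof.* Write $g=g_{I'}$. It is monotone, and it is nonnegative by (2). Taking $J=\emptyset$ shows that $g(\{V\})=0$.

If $g(P)=R$ or $g(Q)=R$, the submodular inequality follows from monotonicity. Otherwise, let $J$ and $J'$ attain the minima for $P$ and $Q$. By (2), both have size below $R$, so $J\cup J'$ and $J\cap J'$ are allowed in the minimum. The join of $P\vee P_J$ and $Q\vee P_{J'}$ is $P\vee Q\vee P_{J\cup J'}$. Their meet refines $(P\wedge Q)\vee P_{J\cap J'}$. Submodularity and monotonicity of $g_0$ now give

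$$\Phi(P,J)+\Phi(Q,J')\ge\Phi(P\vee Q,J\cup J')+\Phi(P\wedge Q,J\cap J')\ge g(P\vee Q)+g(P\wedge Q).$$

For $i\in I'$, we have $\Phi(P_i,\{i\})=b$. For $i\notin I'$ and any allowed $J$, condition (1) gives

$$\Phi(P_i,J)=\deg(i)-\operatorname{exc}(J\cup\{i\})+b|J|\ge\deg(i)-b+1.\qquad∎$$

## 4 The lower bounds

Throughout this section, $n$ is sufficiently large and $k=\lceil\sqrt{\log n}\,\rceil$.

### 4.1 Approximation by pair penalties

**Theorem 1.** *For every $K\ge1$ and all sufficiently large $n$, there is an integer-valued PCF-ℤ penalty on $n$ vertices that no pair penalty approximates with distortion less than $n^{1/4}\,2^{-O(\sqrt{\log n})}$.*

*Proof.* By Lemma 2, it suffices to construct a single partition penalty. Let

$$\ell=2k+1,\quad N=\lfloor\sqrt n/2^k\rfloor,\quad R=\lfloor N^{1-4/k}/12\rfloor,\quad b=k+2,\quad p=\lceil\log n\rceil .$$

The labels are $I=[\ell]\times[N]$ and the sites are $X=[N]\times[N]$. For each $a\in[\ell]$ and $y\in[N]$, choose an independent uniformly random permutation $\sigma_{a,y}$ of $[N]$. Put

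$$\Gamma(y,z)=\{(a,\sigma_{a,y}(z)):a\in[\ell]\}.$$

Each label then occurs exactly once in each *row* $\{y\}\times[N]$.

The block $B_x$ is a copy of the set of even-weight vectors in $\{0,1\}^{\Gamma(x)}$, and $A_{x,i}$ splits it by coordinate $i$. This family is $2k$-independent, and any two points of the block differ in at least two coordinates. The blocks use $N^24^k\le n$ vertices.

*Claim.* With positive probability, (1) holds and any two distinct labels share at most $p$ sites.

Fix a set $J$ of $j$ labels, where $1\le j\le3R$. Also fix $j$ sites, and $k+1$ values of $a$ at each of them. A random permutation sends $c$ given points into a given set of size at most $j$ with probability at most $(j/N)^c$. So all the specified labels lie in $J$ with probability at most $(j/N)^{j(k+1)}$. The probability that some $J$ of size $j$ has more than $k$ labels at each of $j$ sites is therefore at most

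$$\Bigl(\ell N\cdot N^2\cdot2^{\ell}\,(j/N)^{k+1}\Bigr)^j\le\Bigl(\ell N^3(12R/N)^{k+1}\Bigr)^j\le(\ell/N)^j .$$

The sum over $j$ is $o(1)$. Each site contributes at most $k+1$ to the excess, so (1) holds with probability $1-o(1)$.

Two distinct labels share a site in a given row with probability at most $1/N$, independently over the rows. They share $p$ sites with probability at most $\binom Np N^{-p}\le1/p!$. Since $(\ell N)^2/p!=o(1)$, the claim follows.

Fix such permutations and let $g=g_I$.

**Expensive partitions.** For $Y\subseteq X$, let $T_Y$ be the partition in which every vertex of $\bigcup_{x\in Y}B_x$ is a singleton and all other vertices form one part. Suppose that $Y$ consists of $R$ sites in one row. For any $J$, at least $R-|J|$ sites of $Y$ have no label in $J$. By Lemma 4, each of them contributes $k\ge1$ to $g_0(T_Y\vee P_J)-g_0(P_J)$, and no site contributes a negative amount. Thus (2) gives

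$$g(T_Y)=R.\tag{3}$$

**Bounding the pair penalty.** Suppose that $h$ approximates $g$ with distortion $\alpha$. Write $h(D\mid Z)=h(D\cup Z)-h(Z)$. This quantity is monotone and subadditive in $D$, and nonincreasing in $Z$. Put $D_i=\delta(P_i)$. By Lemma 5, $h(D_i)\le\alpha b$.

Let $t=\lceil\sqrt R\,\rceil$, and choose independent uniform labels $j_1,\dots,j_{t+1}$. For a fixed label $i$, consider the numbers

$$\mathbb E\ h\Bigl(D_i\cap D_{j_q}\ \Big|\ \bigcup_{q'<q}(D_i\cap D_{j_{q'}})\Bigr),\qquad q=1,\dots,t+1.$$

They are nonincreasing in $q$, by submodularity and symmetry. Their sum telescopes to at most $h(D_i)\le\alpha b$. So the last one is at most $\alpha b/t$, and it does not increase if we condition on the larger set $Z=D_{j_1}\cup\dots\cup D_{j_t}$. Summing over $i$, we find a choice of $Z$ with

$$h(Z)\le t\alpha b,\qquad\sum_{i,j\in I}h(D_i\cap D_j\mid Z)\le(\ell N)^2\alpha b/t .$$

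Now fix a site $x$. A pair inside $B_x$ is separated by $P_i$ for at least two labels $i\in\Gamma(x)$. A pair with exactly one end in $B_x$ is separated by $P_i$ for every $i\in\Gamma(x)$. Hence $\delta(T_{\{x\}})$ is covered by the sets $D_i\cap D_j$ with distinct $i,j\in\Gamma(x)$. Two labels share at most $p$ sites, so

$$\sum_{x\in X}h(\delta(T_{\{x\}})\mid Z)\le p(\ell N)^2\alpha b/t .$$

Choose the row with the smallest contribution to this sum, and let $Y$ consist of the $R$ sites of that row with the smallest terms. These terms average at most $p\ell^2\alpha b/t$. Since $\delta(T_Y)=\bigcup_{x\in Y}\delta(T_{\{x\}})$, equation (3) gives

$$R\le h(\delta(T_Y))\le t\alpha b+Rp\ell^2\alpha b/t\le3\alpha bp\ell^2\sqrt R .$$

Therefore $\alpha\ge\sqrt R/(3bp\ell^2)$. As $R=\sqrt n\,2^{-O(\sqrt{\log n})}$, the theorem follows. ∎

The loss also affects the choice of network.

**Corollary 1.** *Let $K=1$, let $g$ be the penalty above, and let $h$ be any 0-1 pair penalty. There is an edge-weighted graph on $V$ in which every network that is optimal for $h$ costs, under $g$, at least $n^{1/8-o(1)}$ times the optimum.*

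*Proof.* By Theorem 1 and Lemma 3, there is a set $S$ for which one of $g(S)$ and $h(\delta(S))$ exceeds the other by a factor $n^{1/8-o(1)}$. Take zero-cost spanning trees on $S$ and on $V\setminus S$, and join them by one edge. Choose its cost $c$ strictly between the two values and close to $h(\delta(S))$.

If $h(\delta(S))<c<g(S)$, an optimal network for $h$ omits the edge. It pays at least $g(S)$, while the optimum is at most $c$. If $g(S)<c<h(\delta(S))$, it buys the edge. It pays at least $c$, while the optimum is at most $g(S)$. ∎

### 4.2 Approximation by short descriptions

A *sketching scheme* with distortion $\alpha$ assigns a bit string to each penalty $\Pi$. From this string and a network $F$, a fixed decoder must produce a number between $\Pi(F)$ and $\alpha\,\Pi(F)$. We place no limit on the running time.

**Theorem 2.** *Let $K\ge1$, let $n$ be sufficiently large, and let $L$ be an integer with $1\le L\le n^{1/4}$. Consider the PCF-ℤ penalties on $n$ vertices whose functions $\pi_r$ take values in $\{0,\dots,n\}$. Any sketching scheme for them that always uses fewer than $2^L$ bits has distortion at least $\sqrt n\,L^{-3/2}\,2^{-O(\sqrt{\log n})}$.*

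*Proof.* Let

$$\beta=2k(L+1)4^k,\quad m=\lfloor\sqrt{n/\beta}\rfloor,\quad R=\lfloor m^{1-3/k}/3\rfloor,\quad b=(k+1)L+1 .$$

For large $n$, we have $b\le R\le m/3$. Take $2^L$ labels and the sites $[m]\times[m]$. Each label chooses one site in each row, uniformly and independently. Thus $\deg(i)=m$.

Every block has $\beta$ vertices. To obtain its family of partitions, choose one uniformly random subset for each label. A given pattern of sides on at most $2k$ labels is missing with probability at most $e^{-\beta/4^k}=e^{-2k(L+1)}$. There are at most $2^{2k(L+1)}$ patterns to check, so a $2k$-independent family exists.

We next verify (1). Fix $J$ with $1\le|J|=j\le3R$. A *collision* is a row together with $k+1$ labels of $J$ that choose the same site in that row. Collisions are *disjoint* if they have no (label, row) choice in common. A site with $c>k$ labels of $J$ supplies $\lfloor c/(k+1)\rfloor\ge(c-k)/(k+1)$ disjoint collisions. So if $J$ violates (1), it has $Lj$ disjoint collisions.

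There are at most $mj^{k+1}$ potential collisions. Each occurs with probability $m^{-k}$, and disjoint ones are independent. Hence $J$ violates (1) with probability at most

$$\bigl(m^2(j/m)^{k+1}\bigr)^{Lj}\le m^{-Lj}.$$

There are at most $2^{Lj}$ sets of size $j$, and $\sum_{j\ge1}(2/m)^{Lj}<1$. We may therefore fix choices for which (1) holds.

For each $I'\subseteq I$, use $g_{I'}$ at all $K$ levels. By Lemma 5, the network $F_{P_i}$ from the proof of Lemma 2 pays at most $Kb$ if $i\in I'$, and exactly $KR$ otherwise. A scheme with distortion below $R/b$ must thus assign different strings to all $2^{2^L}$ sets $I'$. There are fewer than $2^{2^L}$ strings of length below $2^L$. Finally, $R/b\ge\sqrt n\,L^{-3/2}\,2^{-O(\sqrt{\log n})}$. ∎

For $L=n^{o(1)}$, the bound is $n^{1/2-o(1)}$. The penalties in the proof then depend only on $\delta(P)\cap E$, where $E$ is the set of $n^{1+o(1)}$ pairs lying inside blocks.

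For penalties that depend on so few pairs, the exponent $1/2$ is tight. Indeed, $v(D)=\min\{g(Q):D\subseteq\delta(Q)\}$ is a monotone subadditive function on subsets of $E$. If $\delta(P)\cap E\subseteq\delta(Q)$, then $g(P)\le g(P\vee Q)=g(Q)$, so $v(\delta(P)\cap E)=g(P)$. By [2], $v$ has a polynomial-size sketch with distortion $\tilde O(\sqrt{|E|})$.

## 5 The upper bound

### 5.1 The performance guarantee

**Theorem 3.** *Every PCF-ℤ penalty on $n$ vertices is approximated with distortion $O(n^{3/5}\log^4n)$ by a pair penalty that is specified by $\mathrm{poly}(n,K)$ numbers. If the $\pi_r$ take integer values of polynomial bit length, this specification has $\mathrm{poly}(n,K)$ bits.*

By Lemma 2, we need only approximate one partition penalty $g$. Let $t=\lceil(n\log n)^{1/5}\rceil$. The following lemma handles a single scale.

**Lemma 6.** *For every $\theta>0$, there is a 0-1 pair penalty $h_\theta$, specified by $\theta$ and $\mathrm{poly}(n)$ bits, such that for every $S\subseteq V$:*

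1. $h_\theta(\delta(S))\le\min\{\theta,g(S)\}$;
2. $h_\theta(\delta(S))=0$ *if* $g(S)<\theta/t^2$;
3. $h_\theta(\delta(S))=\theta$ *if* $g(S)\ge6t^3\theta$.

*Proof of Theorem 3.* For each pair $uv$, let $\mu_{uv}$ be the least value of $g(S)$ over sets $S$ separating $u$ from $v$. Let $\Theta$ consist of the integer powers of two that lie in $[\mu_{uv}/(12t^3),\,n^2\mu_{uv}]$ for some pair $uv$. Then $|\Theta|=O(n^2\log n)$. Put $h=\sum_{\theta\in\Theta}h_\theta$.

If $g(S)=0$, then $h(\delta(S))=0$. Otherwise, let $\mu$ be the largest $\mu_{uv}$ over $uv\in\delta(S)$. The join of the minimizing sets for these pairs refines $S$, so $\mu\le g(S)\le n^2\mu$. Hence $\Theta$ contains a value in $(g(S)/(12t^3),\,g(S)/(6t^3)]$, and property 3 gives $g(S)\le12t^3h(\delta(S))$.

For the other direction, the scales $\theta\le g(S)$ contribute at most $2g(S)$ in total. The scales with $g(S)<\theta\le t^2g(S)$ contribute at most $g(S)$ each, and larger scales contribute nothing. So $h(\delta(S))\le(2\log t+3)g(S)$. Lemma 3 now gives distortion $O(t^3\log^3n)=O(n^{3/5}\log^4n)$. ∎

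### 5.2 Proof of Lemma 6

Call a set $S$ *cheap* if $g(S)\le\theta$. Call a pair *rigid* if no cheap set separates it. We first find an inexpensive partition relative to which all cheap sets are small. We then nearly isolate each vertex of such a set by a short list of cheap sets.

**Making cheap sets small.** Given a partition $Q$, let $W(S)$ be the union, over all parts $B$ of $Q$, of the smaller of $B\cap S$ and $B\setminus S$. In a tie, take $B\cap S$. Start with $Q=\{V\}$. While some $S$ has $|W(S)|>t^2g(S)/\theta$, replace $Q$ by $Q\vee S$.

Let $Q(v)$ be the part containing $v$. Each step lowers $\sum_v\log|Q(v)|$ by at least $|W(S)|\ge1$, and this sum starts at $n\log n\le t^5$. So the process stops. By subadditivity, the final partition satisfies

$$g(Q)\le t^3\theta,\qquad|W(S)|\le t^2g(S)/\theta\quad\text{for all }S.\tag{4}$$

We keep this $Q$ from now on.

**Nearly isolating the vertices.** Call $v$ *exposed* if $v\in W(T)$ for some cheap $T$. For an exposed vertex $v$, we build a list $\mathcal L_v$ of cheap sets $T$ with $v\in W(T)$, and write

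$$C_v=Q(v)\cap\bigcap_{T\in\mathcal L_v}W(T).$$

Start with any one such set, so that $|C_v|\le t^2$. While some cheap $T$ has $v\in W(T)$ and $|C_v\setminus W(T)|>t$, add it to the list. Each addition removes at least $t+1$ vertices from $C_v$, and $v$ is never removed. At the end,

$$|\mathcal L_v|\le t,\qquad|C_v\setminus W(T)|\le t\quad\text{for all cheap }T\text{ with }v\in W(T).\tag{5}$$

Moreover, every vertex of $Q(v)\setminus C_v$ is separated from $v$ by a member of $\mathcal L_v$.

**The linear term.** We define pair weights $\omega$, and a set $U(S)$ for each $S$, one part $B$ of $Q$ at a time. Pairs not mentioned below have weight zero.

- If $B$ has an unexposed vertex, fix one and call it $z_B$. Give weight 1 to each pair $z_Bv$ with $v\in B\setminus\{z_B\}$. Let $U(S)\cap B$ be whichever of $B\cap S$ and $B\setminus S$ avoids $z_B$.
- Otherwise, give weight $2/|B|$ to each pair in $B$, and let $U(S)\cap B=W(S)\cap B$.

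Then $|U(S)|\le\omega(\delta(S))\le2|U(S)|$. If $S$ is cheap, then $U(S)=W(S)$. Two unexposed vertices in the same part form a rigid pair. So if $S$ separates no rigid pair, every vertex of $U(S)$ is exposed.

**The coverage term.** For each exposed $v$ and each $u\in C_v\setminus\{v\}$ such that $uv$ is not rigid, choose a cheap set $T_{vu}$ separating $u$ from $v$. If $u$ is exposed and $v\notin C_u$, choose it from $\mathcal L_u$. Let $\kappa(D)$ be the number of distinct sets $T_{vu}$ with $uv\in D$. This is a coverage function, so

$$\varphi(D)=t\,\omega(D)+\kappa(D)$$

is monotone and submodular.

*Claim.* (a) If $S$ is cheap, then $\varphi(\delta(S))\le5t\,|W(S)|$. (b) If $S$ separates no rigid pair, then $g(S)\le g(Q)+\theta\,\varphi(\delta(S))$.

For (a), write $W=W(S)$. The linear term is at most $2t|W|$. If $T_{vu}$ is counted in $\kappa(\delta(S))$, then $u$ and $v$ lie in the same part of $Q$, and exactly one of them is in $W$. There are three cases.

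- If $v\in W$, then $u\in C_v\setminus W$. By (5), there are at most $t$ choices of $u$ for each $v$.
- If $u\in W$ and $v\in C_u$, there are likewise at most $t$ choices of $v$ for each $u$.
- If $u\in W$ and $v\notin C_u$, then $T_{vu}$ is one of the at most $t$ members of $\mathcal L_u$.

Hence $\kappa(\delta(S))\le3t|W|$, proving (a).

For (b), let $\mathcal T$ consist of the members of the lists $\mathcal L_v$ for $v\in U(S)$, together with the sets counted in $\kappa(\delta(S))$. It has at most $\varphi(\delta(S))$ members, and all are cheap. Consider two vertices in one part of $Q$ that are separated by $S$. Exactly one of them, say $v$, lies in $U(S)$; call the other $u$. If $u\notin C_v$, a member of $\mathcal L_v$ separates them. If $u\in C_v$, then $T_{vu}\in\mathcal T$ does. Therefore $Q\vee P(\mathcal T)$ refines $S$, and (b) follows by monotonicity and subadditivity.

**The function $h_\theta$.** Let $\nu(D)$ be the number of rigid pairs in $D$, and define

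$$h_\theta(D)=\theta\min\Bigl\{1,\ \frac{\varphi(D)}{5t^3}+\nu(D)\Bigr\}.$$

This is a 0-1 pair penalty. It is specified by $\theta$, the weights $\omega$, the rigid pairs, and the at most $n^2$ sets $T_{vu}$.

A cheap set $S$ separates no rigid pair, so part (a) of the claim and (4) give $h_\theta(\delta(S))\le g(S)$. For any other set, $h_\theta(\delta(S))\le\theta<g(S)$. This proves property 1.

If $g(S)<\theta/t^2$, then $S$ is cheap and $W(S)$ is empty by (4). Part (a) then gives property 2.

Finally, suppose $h_\theta(\delta(S))<\theta$. Then $S$ separates no rigid pair and $\varphi(\delta(S))<5t^3$. Part (b) and (4) give $g(S)<6t^3\theta$, which proves property 3. ∎

The approximation in Theorem 3 cannot in general be found with polynomially many value queries. For a hidden nontrivial set $S$, let $g(P)=0$ if $P\le\{S,V\setminus S\}$ and $g(P)=1$ otherwise. This is a partition penalty. Any approximation with finite distortion identifies the hidden cut, while each query rules out at most one candidate.

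## 6 Conclusions

Penalties on families of cuts are polynomially more expressive than submodular penalties on pairs, for every value of $K$. In particular, the guarantees of [1, 13, 14] cannot be obtained by replacing the penalty function with an approximating pair penalty. The following questions remain open.

- The worst-case distortion of pair penalties lies between $n^{1/4-o(1)}$ and $\tilde O(n^{3/5})$. What is the correct exponent?
- The best distortion of polynomial-size sketches lies between $n^{1/2-o(1)}$ and $\tilde O(n^{3/5})$. The lower bound is tight for penalties that depend on $n^{1+o(1)}$ pairs. Is it tight in general?
- Our hard penalties come from random incidence structures. Does a polynomial separation hold for penalties defined by the joint entropy of the parts containing several correlated random vertices?
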